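# PAMC: Persistent-Assignment MCMC for Minibatch Optimal Transport with Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Large optimal transport problems are usually solved on minibatches. At a fixed batch size the resulting plan is biased, however many batches are averaged. We ask whether remembering one partner per source point removes this bias, and how many passes over the data it takes. We study **P**ersistent-**A**ssignment **M**onte **C**arlo (PAMC), which stores a bijection between $n$ sources and $n$ targets and repeatedly resamples it on a random batch.

Suppose the entropic transport plan has density at most $M$ and spectral gap $\gamma$. For every batch size $B\ge\mathrm{poly}(M/\gamma)$, a threshold independent of $n$, we prove that one update contracts the relative entropy to the Gibbs law on assignments by a factor $1-c_0B/n$, with $c_0$ universal. Consequently PAMC mixes in $\Theta(\log n)$ epochs, and its expected plan is then within $O(1/n)$ of the full entropic plan. Forbidden pairs are allowed, and no high-temperature condition is needed. For Lipschitz costs and well-spread sources in fixed dimension, the threshold is polynomial in the inverse temperature. The contraction also tolerates drifting costs, which gives a guarantee for training with a transport loss.

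## 1 Introduction

Optimal transport (OT) supplies the pairings used in flow matching, domain adaptation and generative modelling. The full cost matrix is rarely affordable. One therefore draws a batch of sources and a batch of targets, couples them, and discards the coupling.

Formally, index $n$ sources by *rows* $i,j$ and $n$ targets by *columns* $a,b$. Let $c_{ia}\in[0,1]\cup\{\infty\}$ be the costs and $\beta>0$ the inverse temperature. The entropic OT problem is

$$
F:=\min_{\Pi}\ \langle c,\Pi\rangle+\beta^{-1}\sum_{i,a}\Pi_{ia}\log(n^2\Pi_{ia}),\tag{1}
$$

over nonnegative matrices with all row and column sums equal to $1/n$. Denote the minimizer by $\Pi^\star$. Its counterpart for one-to-one assignments is the Gibbs law on bijections

$$
\mu(\sigma)\propto\exp\Big(-\beta\sum_i c_{i\sigma(i)}\Big).\tag{2}
$$

This is the discrete Schrödinger bridge of Harchaoui et al. (2020). It is also the law that must be sampled in the conditional permutation test (Berrett et al., 2020). Its normalizing constant is a permanent.

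| Method | Setting | Guarantee |
|---|---|---|
| Minibatch OT (Fatras et al., 2021) | general costs | biased at fixed batch size |
| Stored exact batch matchings (Davtyan et al., 2025) | unregularized OT | no guarantee of global optimality |
| Hit-and-run (Zhong, 2021) | Spearman costs, restricted temperatures | $O(\log n)$ full passes |
| No-U-turn sampler (Bou-Rabee and Wang, 2026) | high temperature | $O(n^2\log n)$ steps |
| 4-switch chain (Kang and Legrand-Duchesne, 2026) | $0/\infty$ costs, high minimum degree | $O(n^8\log n)$ steps |
| Jerrum et al. (2004) | general costs | polynomial time, reads all $n^2$ costs |
| **PAMC (ours)** | Assumption 3.1, $B\ge\mathrm{poly}(M/\gamma)$ | $\Theta((n/B)\log n)$ steps |

*Table 1: Batch methods for OT and samplers for (2). The last row takes $\beta\le\mathrm{poly}(n)$ and $B\le n/2$.*

**Challenges in Solving (1) with Small Batches.** Existing consistency results for minibatch OT let the batch size grow (Boïté et al., 2026; Chen and Levine, 2026). Yau et al. (2024) met a similar obstacle in contrastive learning. Their method EMC² stores one partner per data point and updates it by a Markov transition, so that memory replaces a large batch.

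We carry this idea over to transport. The difficulty is that the stored partners must now be distinct. In EMC² the chains are independent once the model is fixed. Here they form a single chain on permutations, which can be slow or even reducible for small batches (Section 4.3). Arguments based on the smallest transition probability lose a factor $e^{\Theta(\beta)}$, and give nothing when some pairs are forbidden. To our knowledge, it has remained open whether a batch size independent of $n$ gives global convergence in near-linear time at low temperature.

**Our Contributions.** We answer this question positively.

- We prove that PAMC contracts relative entropy at rate $\Omega(B/n)$ once $B\ge\mathrm{poly}(M/\gamma)$, and we give a matching lower bound on the mixing time. Sampling (2) thus takes $O(nB\log n)$ cost evaluations.
- We verify the hypothesis for Lipschitz costs in dimension $d$, where $B=\beta^{O(d)}$ suffices. We also verify it for bipartite graphs of minimum degree $(1/2+\xi)n$, whose perfect matchings are then sampled by $O_\xi(n\log n)$ bounded-size updates.
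- We show that one batch update per gradient step suffices to train a model with the loss (1).

The main new step is that *Hellinger* increments along a randomly revealed assignment are almost monotone, with summable errors. Section 2 describes the method, Section 3 states the results, and Section 4 treats the examples. The proofs are in the appendices.

**Related Works.** Persistent chains in learning go back at least to Younes (1999) and Tieleman (2008). Stochastic dual and low-rank methods approximate $\Pi^\star$ through potentials (Genevay et al., 2016; Altschuler et al., 2019), but do not sample (2). Berrett et al. (2020) prove that their pairwise sampler has stationary law (2) and examine its speed empirically. Chen et al. (2026) accelerate the general permanent algorithm. The asymptotic agreement of permanental marginals with matrix scaling is due to McCullagh (2014).

Our proofs borrow three techniques:

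- the entropy bound of Radhakrishnan (1997), in the weighted form used by Cuckler and Kahn (2009) and Anari and Rezaei (2019);
- recursive coupling (Goldberg et al., 2005; Chen and Gu, 2024);
- decomposition of entropy along revealed coordinates (Lee and Yau, 1998; Chen et al., 2021).

## 2 Our Proposed Method: PAMC

We call rows and columns *vertices*. A *system* is a set of vertices. It is *square of size $m$* if it has $m$ rows and $m$ columns. For a square system $V$, let $\mu^V$ be the law (2) on bijections within $V$, and put $p^V_{ia}=\mu^V(\sigma(i)=a)$.

### 2.1 Assignment Sampling via MCMC

PAMC stores a bijection $\sigma$ of finite cost. An update draws a uniform set $I$ of $B$ rows and redraws $\sigma|_I$ from $\mu^{I\cup\sigma(I)}$. This is a block Gibbs update, so it preserves $\mu$. Unlike in minibatch OT, the targets in a batch are the stored partners of its sources.

An update reads $B^2$ costs. It can be carried out exactly in $2^B\mathrm{poly}(B)$ arithmetic operations by dynamic programming. It can also be carried out to total variation error $\varepsilon'$ in time $\mathrm{poly}(B,\beta,\log(1/\varepsilon'))$ (Jerrum et al., 2004). Such errors add over the updates, so we analyze exact updates.

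### 2.2 State-dependent SGD Algorithm

When the costs $c_\theta$ depend on a model, we alternate updates and gradient steps without restarting the chain.

> **Algorithm 1 (PAMC).** Input: $\sigma_0$, $\theta_0$, batch size $B$, step size $\eta\ge0$. For $t=0,1,\dots$:
>
> 1. Draw a uniform set $I$ of $B$ rows.
> 2. Set $\theta_{t+1}=\theta_t-\frac{\eta}{B}\sum_{i\in I}\nabla c_{\theta_t}(i,\sigma_t(i))$.
> 3. Obtain $\sigma_{t+1}$ by redrawing $\sigma_t|_I$ under the costs $c_{\theta_t}$.

For fixed costs, step 2 is omitted.

## 3 Convergence Analysis

We first describe the Gibbs law on a typical subsystem. We then deduce entropy contraction, and finally allow the costs to move.

### 3.1 Analysis of MCMC Assignment Sampling

**Assumption 3.1.** There are positive $u_i,v_a$ such that $s_{ia}=u_ie^{-\beta c_{ia}}v_a$ has all row and column means equal to $1$. Moreover, $s_{ia}\le M$, and the second singular value of $s/n$ is at most $1-\gamma$, where $\gamma\in(0,1]$.

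The scaling always exists for finite costs, and $\Pi^\star=s/n^2$. No lower bound on $s$ is imposed, and the algorithm never computes $s$.

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $O_*(x)$ for a quantity of absolute value at most $C(M/\gamma)^Cx$. An integer is *large* if it is at least $C(M/\gamma)^C$ for a sufficiently big $C$.

Regard $s(x,y)$ as a symmetric function of two vertices, equal to zero when they are on the same side. Put

$$
s_1=s,\qquad s_{t+1}(x,y)=\frac1n\sum_zs(x,z)s_t(z,y).
$$

Then $0\le s_t\le M$. Rows and columns of $s/n$ have squared norm at most $M/n$. Hence $|s_t(x,y)-1|\le M(1-\gamma)^{t-2}$ for even $t$ and $x,y$ on the same side. Fix an even $t_0=O_*(1)$ such that $s_{t_0}\ge3/4$ on all such pairs.

For a square system $V$ of size $m$, let $\mathrm{disc}(V)$ be the maximum, over $x,y\in V$ and $1\le t<t_0$, of

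$$
\Big|\frac1m\sum_{z\in V}s(x,z)-1\Big|\quad\text{and}\quad\Big|\frac1m\sum_{z\in V}s(x,z)s_t(z,y)-s_{t+1}(x,y)\Big|.\tag{3}
$$

Call $V$ *regular* if $\mathrm{disc}(V)\le m^{-1/4}$, and *weakly regular* if $\mathrm{disc}(V)\le2m^{-1/4}$. The full system has discrepancy zero.

The next four lemmas hold under Assumption 3.1 for large $m$. The first shows that batches inherit regularity, whatever assignment is stored.

**Lemma 3.2.** Let $\sigma$ be any bijection within a square system $V'$, and let $I$ be a uniform set of $m$ of its rows. With probability at least $1-m^{-10}$,

$$
\mathrm{disc}(I\cup\sigma(I))\le\mathrm{disc}(V')+m^{-1/4}/7.
$$

The same holds conditionally on $I$ containing a prescribed row.

**Lemma 3.3.** Let $V$ be weakly regular of size $m$. Let $W$ be a square system obtained from $V$ by deleting at most $\sqrt m$ vertices. Then $W$ has a bijection of finite cost, and

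$$
p^W_{ia}=\big(1+O_*(m^{-1/8})\big)\,s_{ia}/m\qquad(i,a\in W).
$$

Deleting a row and a column changes the other marginals by a relative amount of order $1/m$. We need the form of this change.

**Lemma 3.4.** Let $V$ be regular of size $m$, and fix $i,a\in V$. There are numbers $\alpha_x=O_*(1/m)$, depending on $i,a$, such that for all $j\ne i$ and $b\ne a$ in $V$,

$$
p^{V-i-a}_{jb}=p^V_{jb}\big(1+\alpha_j+\alpha_b+O_*(m^{-9/8})\big).
$$

The leading correction is a row term plus a column term. Such terms cancel against the difference of two transport plans, which leaves a summable error in the next lemma. Write $h(Q,P)=\|\sqrt Q-\sqrt P\|_2$ for the Hellinger distance.

**Lemma 3.5.** Let $V$ be regular of size $m$, and let $\nu\ll\mu^V$. List the edges $(i,\sigma(i))$ in uniformly random order. Let $Q,P$ be the laws of the first edge under $\nu,\mu^V$ respectively. Let $Q_x,P_x$ be the laws of the second edge given that the first is $x$. Then

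$$
h^2(Q,P)\le(1+m^{-17/16})\sum_xQ(x)\,h^2(Q_x,P_x).
$$

See Appendices A–D for the proofs.

To accommodate moving costs, we allow perturbed updates. A *$\zeta$-update* draws $I$ uniformly and independently of $\sigma$. Given $(\sigma,I)$, it redraws $\sigma|_I$ from a law whose density relative to $\mu^{I\cup\sigma(I)}$ lies in $[e^{-\zeta},e^\zeta]$. The exact update has $\zeta=0$.

> **Theorem 3.6.** There are absolute constants $c_0,C>0$ with the following property. Suppose Assumption 3.1 holds and $B_0\le B\le n$, where $B_0=C(M/\gamma)^C$. If a $\zeta$-update with $\zeta\le1$ takes a law $\nu\ll\mu$ to $\nu'$, then
> $$
> \mathrm{KL}(\nu'\|\mu)\le\Big(1-\frac{c_0B}{n}\Big)\mathrm{KL}(\nu\|\mu)+\zeta^2.
> $$

The proof is in Appendix E. The instance affects only the threshold $B_0$. Above that threshold, the contraction per epoch of $n/B$ updates is universal.

**Corollary 3.7.** Under the same hypotheses, run PAMC with fixed costs from any $\sigma_0$ of finite cost. Let $\nu_t$ be the law of $\sigma_t$, and let $\Pi_t(i,a)=\Pr[\sigma_t(i)=a]/n$.

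1. If $0<\varepsilon<1$ and $t\ge C\frac nB\log\frac{n(1+\beta)}{\varepsilon}$, then
$$
\|\nu_t-\mu\|_{\rm TV}\le\varepsilon,\qquad\|\Pi_t-\Pi^\star\|_1\le2\varepsilon+O_*(1/n).
$$
2. If $B\le n/2$ and $t\le\frac{n}{4B}\log n$, then $\|\nu_t-\mu\|_{\rm TV}\ge1/2$.

See Appendix F for the proof.

### 3.2 Convergence to Stationary Point

Let $F(\theta)$ be the value of (1) for the costs $c_\theta$.

**Assumption 3.8.** Each map $\theta\mapsto c_\theta(i,a)\in[0,1]$ is $G$-Lipschitz and has an $L$-Lipschitz gradient. Assumption 3.1 holds for all $\theta$ with the same $M,\gamma$.

> **Theorem 3.9.** Suppose Assumption 3.8 holds and $B_0\le B\le n$. Put $\ell=L+\beta G^2$ and $\tau=\lceil C\frac nB\log(n(1+\beta))\rceil$. For $0<\eta\le1/(2B\ell\tau)$ and $T\ge1$, Algorithm 1 satisfies
> $$
> \frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2}{\eta T}+C\ell G^2\eta\tau+O_*(G^2/n^2).
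> $$

The proof is in Appendix G. For $T\ge4B^2\ell\tau/G^2$, the choice $\eta=1/(G\sqrt{\ell\tau T})$ gives the bound $CG\sqrt{\ell\tau/T}+O_*(G^2/n^2)$. At a fixed batch size, the residual vanishes as the dataset grows.

## 4 Examples: Geometric Costs and Forbidden Pairs

The two propositions below are proved in Appendix H.

### 4.1 Lipschitz Costs

**Proposition 4.1.** Suppose the costs are finite and $|c_{ia}-c_{ja}|\le\mathrm{dist}(i,j)$ for a metric on the sources. Suppose the sources are partitioned into cells, each with at least $\omega n$ points and diameter at most $1/\beta$. Join two cells if their union has diameter at most $1/\beta$. If this graph is connected, then Assumption 3.1 holds with $M=e^2/\omega$ and $\gamma=\omega^2/20$.

For example, take $\beta\ge2$ and draw the sources independently from a density bounded below on $[0,1]^d$. A grid and Chernoff's bound give $\omega=\Omega(\beta^{-d})$ with high probability once $n\gg\beta^d\log\beta$. Thus $B_0=\beta^{O(d)}$, with constants depending on $d$ and the density bound. The targets are arbitrary, so they may be the outputs of a changing generator.

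### 4.2 Dense Graphs

**Proposition 4.2.** Let $c$ be zero on the edges of a bipartite graph of minimum degree at least $(1/2+\xi)n$, and infinite elsewhere. Then Assumption 3.1 holds with $M=1/(2\xi)$ and $\gamma=4\xi^3$.

Here $\mu$ is uniform on perfect matchings, and batches of size $\mathrm{poly}(1/\xi)$ suffice. This chain uses larger moves than the 4-switch chain in Table 1 and needs the margin $\xi$. In return, its mixing time has optimal order in $n$.

### 4.3 Effects of Batch Size

A polynomial threshold is unavoidable. Divide each side into $k\ge3$ equal groups. Allow row group $l$ to use only column groups $l$ and $l+1$ modulo $k$, at cost zero. Then $M=k/2$ and $\gamma=1-\cos(\pi/k)$.

In any feasible assignment, all row groups send the same number of rows forward. A batch with $B<k$ misses a group, so it cannot change this number, and the chain is reducible. Any valid threshold is therefore $\Omega((M/\gamma)^{1/3})$ on these instances.

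## 5 Conclusion

Storing one partner per source lets a fixed batch size approximate the entropic OT plan to error $O(1/n)$, and sample the Gibbs assignment in an optimal number of epochs. The results concern finite $\beta$. The exponent in $B_0$ is large and has not been optimized, and we report no experiments. It remains to find the sharp threshold, and to decide whether cheaper updates within a batch enjoy the same guarantee.

## A Proof of Lemma 3.2

List $I$ in random order, with the prescribed row first if there is one. An expression in (3) is specified by $t$, the positions in this list that give $x$ and $y$, and their sides. There are at most $4m^2t_0$ choices.

Fix a choice, and condition on the rows at those positions and at the first position. The remaining terms, at least $m-3$ of them, are sampled without replacement from numbers in $[0,M^2]$. Their population mean is within $O(M^2/m)$ of the corresponding average over $V'$.

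By Hoeffding's inequality for sampling without replacement, the two averages differ by more than $m^{-1/4}/7$ with probability at most $2\exp(-\sqrt m/(CM^4))$. A union bound proves the claim for large $m$. ∎

## B Proof of Lemma 3.3

Here and below, $\phi(x)=x\log x-x+1$. It satisfies $\phi(x)\ge(\sqrt x-1)^2$.

Call a system *trimmed* if it is obtained from $V$ by deleting at most $2\sqrt m$ vertices. It need not be square. Put $K=s/m$ and $\delta=3m^{-1/4}$. For a square system $W$, let $\mathrm{per}(W)$ be the permanent of $K$ on $W$. Row and column scalings do not affect (2), so $\mu^W(\sigma)\propto\prod_iK_{i\sigma(i)}$.

**Step 1: the walk on a trimmed system.** The deletions change the sums in (3), still normalized by $m$, by at most $2M^2/\sqrt m$. Hence all expressions in (3) are at most $\delta$.

Restrict $K$ to the trimmed system. Its degrees satisfy $d(x):=\sum_yK(x,y)\in[1-\delta,1+\delta]$. The errors $e_t=\max|mK^t-s_t|$ satisfy $e_1=0$ and $e_{t+1}\le(1+\delta)e_t+\delta$ for $t<t_0$. For large $m$, the Markov kernel $\hat K(x,y)=K(x,y)/d(x)$ therefore obeys

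$$
\hat K^{t_0}(x,y)\ge0.6/m\qquad\text{for $x,y$ on the same side.}\tag{4}
$$

On either side, $\hat K^{t_0}$ thus contracts total variation distances and oscillations by a factor $1/2$. Its stationary law is proportional to $d$.

**Step 2: a lower bound on permanents.** Let $W$ be trimmed and square of size $k$. The function $r=1/d-1$ has the same $d$-weighted mean $\bar r$ on both sides. So $r-\hat Kr$ has weighted mean zero on each side. By (4), the series

$$
g=\bar r/2+\sum_{l\ge0}\hat K^{2l}(r-\hat Kr)
$$

converges, with $\|g\|_\infty=O_*(\delta)$ and $g+\hat Kg=r$. It follows that $K_{ia}(1+g(i)+g(a))$ is doubly stochastic.

A doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k\ge e^{-k}$ (Egorychev, 1981; Falikman, 1981). Hence

$$
\log\mathrm{per}(W)\ge-k-O_*(\delta m).\tag{5}
$$

In particular, $W$ has a bijection of finite cost.

**Step 3: the estimate on average.** Write $p=p^W$. Give the rows independent uniform labels in $[0,1]$, and reveal their partners in decreasing label order. Encode the partner of $i$ using the weights $p_{ia}$, normalized over the unused columns.

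Given $\sigma$ and the label $t$ of $i$, each column other than $\sigma(i)$ is unused with probability $t$. The chain rule and Jensen's inequality bound the Shannon entropy by

$$
\mathrm{Ent}(\mu^W)\le\sum_{i,a}p_{ia}\Big(\log\frac1{p_{ia}}+\int_0^1\log(t+p_{ia})\,dt\Big).
$$

Since $\log(1+x)\le\sqrt x$, the integral is at most $-1+2\sqrt{p_{ia}}$. Also $\log\mathrm{per}(W)=\mathrm{Ent}(\mu^W)+\sum p\log K$. Together with (5), this gives

$$
\Phi:=\sum_{i,a:\,K_{ia}>0}K_{ia}\,\phi(p_{ia}/K_{ia})\le O_*(\delta m)+2\sum_{i,a}p_{ia}^{3/2}.
$$

Entries with $p\le e^5K$ contribute $O(\sqrt{Mm})$ to the last term. For the other entries, $K\phi(p/K)\ge4p$, so they contribute at most $\Phi/2$. Thus $\Phi=O_*(\delta m)$. By Cauchy–Schwarz,

$$
\sum_{i,a}|p^W_{ia}-K_{ia}|\le\sqrt{2\Phi\textstyle\sum(p+K)}=O_*(m^{7/8}).\tag{6}
$$

**Step 4: the unmatched vertex is nearly uniform.** Let $W$ have one more column than rows, and suppose every $W-a$ is trimmed. Let $z$ be the probability vector with $z(a)\propto\mathrm{per}(W-a)$. Define

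$$
\mathsf T(a,b)=\sum_jK_{ja}\,p^{W-a}_{jb}\quad(b\ne a),\qquad\mathsf T(a,a)=0.
$$

The product $z(a)\mathsf T(a,b)$ is proportional to $\sum_jK_{ja}K_{jb}\,\mathrm{per}(W-a-b-j)$, so it is symmetric in $a,b$.

By (6) and $K\le M/m$, every row of $\mathsf T$ is within $O_*(m^{-1/8})$ in $\ell_1$ of the corresponding row of $\hat K^2$. Symmetry gives $(z\mathsf T)(b)=z(b)\sum_a\mathsf T(b,a)$. Therefore $\|z\hat K^2-z\|_1=O_*(m^{-1/8})$.

By (4), the $\ell_1$ distance from $z$ to the stationary law is at most $2\|z\hat K^{t_0}-z\|_1\le t_0\|z\hat K^2-z\|_1$. Hence

$$
\sum_a|z(a)-1/m|=O_*(m^{-1/8}).\tag{7}
$$

The same holds with rows and columns exchanged.

**Step 5: the pointwise estimate.** Take $W$ as in the lemma, a row $i$, and distinct columns $a,b$. Apply (7) to $W-i-a-b$, whose unmatched-row law we call $z$. Expanding each permanent along one column gives

$$
\frac{\mathrm{per}(W-i-a)}{\mathrm{per}(W-i-b)}=\frac{\sum_js_{jb}z(j)}{\sum_js_{ja}z(j)}=1+O_*(m^{-1/8}).
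$$

Substitute this into $p^W_{ia}=K_{ia}\mathrm{per}(W-i-a)/\sum_bK_{ib}\mathrm{per}(W-i-b)$, and use $|d(i)-1|\le\delta$. ∎

## C Proof of Lemma 3.4

We couple copy 1, with law $\mu^V$, and copy 2, with law $\mu^{V-i-a}$, by revealing edges.

**The coupling.** First draw the partner $b_0$ of $i$ in copy 1. If $b_0=a$, the remaining systems agree and we stop. Otherwise they have the form $W+x$ and $W+x'$, where $x=a$ and $x'=b_0$. Call $x,x'$ the *active* vertices.

In a general step, draw the partner $y$ of $x$ in $W+x$ and the partner $y'$ of $x'$ in $W+x'$. If $y=y'$, the remaining systems agree and we stop. Otherwise continue from $(W-y-y',\,y',\,y)$.

Use independent draws for $t_0$ steps, then a maximal coupling for one step, and repeat this schedule. Abort after $\lfloor\sqrt m/3\rfloor$ steps, so that Lemma 3.3 applies throughout.

**Duration.** By Lemma 3.3, each draw is within $O_*(m^{-1/8})$ in total variation of a step of $\hat K$ on $V$. By (4), after $t_0$ steps the law of two independent $\hat K$-walks dominates $0.36$ times the uniform law on pairs from one side. For such a uniform pair,

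$$
\mathbb E\sum_y\min\{K(x,y),K(x',y)\}\ge\frac mM\,\mathbb E\sum_yK(x,y)K(x',y)\ge\frac{(1-\delta)^2}{M}.
$$

Each round of $t_0+1$ steps therefore stops the coupling with probability at least $1/(4M)$. From any state, the expected remaining duration is $O_*(1)$. The probability of aborting is at most $m^{-2}$.

Each draw hits a given vertex with conditional probability at most $2M/m$. So a given vertex is ever drawn with probability $O_*(1/m)$. A row and a column can only be drawn in different steps. Applying the same bound after the first of them appears, both are drawn with probability $O_*(m^{-2})$.

**The marginal of $(j,b)$.** For $x\notin\{i,a\}$, let $\pi_l(x)=O_*(1/m)$ be the probability that $x$ is active in copy $l$ at some executed step.

Copy $l$ reveals $(j,b)$ when one endpoint is active and draws the other. If the other endpoint has not been drawn before, this has conditional probability $(1+O_*(m^{-1/8}))K_{jb}$. Thus

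$$
\Pr[\text{copy $l$ reveals }(j,b)]=K_{jb}\big(\pi_l(j)+\pi_l(b)+O_*(m^{-9/8})\big).
$$

The marginal of $(j,b)$ in copy $l$ is this probability plus its expected marginal in the final remaining system. The two final systems agree unless we abort. If we abort, both final marginals are at most $2K_{jb}$. With $\alpha=\pi_2-\pi_1$, we obtain

$$
p^{V-i-a}_{jb}-p^V_{jb}=K_{jb}\big(\alpha_j+\alpha_b+O_*(m^{-9/8})\big).
$$

By Lemma 3.3, replacing $K_{jb}$ with $p^V_{jb}$ changes only the error term. ∎

## D Proof of Lemma 3.5

Let $U=Q-P$ and $h=h(Q,P)$. Both $Q$ and $P$ have row and column sums $1/m$, so those of $U$ vanish. Factoring $U=(\sqrt Q-\sqrt P)(\sqrt Q+\sqrt P)$ gives

$$
\|U\|_1\le2h,\qquad\|U_{i\cdot}\|_1,\ \|U_{\cdot a}\|_1\le\frac{2h}{\sqrt m},\qquad\sum_{i,a}U_{ia}^2\le\frac{4h^2}{m}.\tag{8}
$$

Put $P'=\sum_xQ(x)P_x$. Exchangeability gives $P(x)P_x(y)=P(y)P_y(x)$. So on the support of $P$, Lemma 3.4 yields

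$$
\frac{P'_{ia}}{P_{ia}}-1=\frac m{m-1}\sum_{j\ne i,\ b\ne a}U_{jb}\big(1+\alpha_j+\alpha_b+O_*(m^{-9/8})\big).
$$

Since the margins of $U$ vanish, the first three terms in the sum equal $U_{ia}$, $-\sum_{j\ne i}\alpha_jU_{ja}$ and $-\sum_{b\ne a}\alpha_bU_{ib}$. By (8),

$$
|P'_{ia}/P_{ia}-1|\le2|U_{ia}|+O_*(m^{-9/8})h.
$$

Lemma 3.3 gives $P_{ia}\le2M/m^2$. Using (8) again,

$$
h(P',P)\le\|P'/P-1\|_{L^2(P)}=O_*(m^{-9/8})h.
$$

Exchangeability also gives $Q=\sum_xQ(x)Q_x$. By joint convexity, $h^2(Q,P')\le\sum_xQ(x)h^2(Q_x,P_x)$. The triangle inequality $h\le h(Q,P')+h(P',P)$ now proves the claim with factor $1+O_*(m^{-9/8})$. For large $m$, this is at most $1+m^{-17/16}$. ∎

## E Proof of Theorem 3.6

Choose $B_0$ so that every integer $m\ge B/2$ is large. Draw $\sigma\sim\nu$ and reveal its edges in an independent uniform order. Let $\mathcal F_m$ record the first $n-m$ edges, and let $V_m$ be the remaining system. Let $Q_m,P_m$ be the laws of the next edge given $\mathcal F_m$, under $\nu$ and $\mu$ respectively. Define

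$$
\Delta_m=\mathbb E\,\mathrm{KL}(Q_m\|P_m),\qquad H_m=\mathbb E\,h^2(Q_m,P_m)\le\Delta_m.
$$

By the chain rule,

$$
R_m:=\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid\mathcal F_m)\,\|\,\mu^{V_m}\big)=\sum_{k\le m}\Delta_k,\qquad R_n=\mathrm{KL}(\nu\|\mu).
$$

Set

$$
\rho=\max_{B\le m\le n}R_m/m,\qquad\mathcal D=\mathrm{KL}(\nu\|\mu)+\zeta^2-\mathrm{KL}(\nu'\|\mu).
$$

It suffices to prove $\rho\le C\mathcal D/B$.

**Step 1: the entropy inside a batch.** A law with log-density in $[-\zeta,\zeta]$ has relative entropy at most $\zeta^2/2$, by Hoeffding's lemma. An update preserves the edges outside $I$, whose relative entropy averages to $R_n-R_B$. Convexity and the chain rule therefore give

$$
\mathcal D\ge R_B.\tag{9}
$$

**Step 2: irregular systems.** Let $R_m^{\rm irr}$ be the part of the expectation defining $R_m$ on which $V_m$ is not regular. Then $R_n^{\rm irr}=0$. For $B/2\le m<n$ and $m'=\min(2m,n)$, we claim

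$$
R_m^{\rm irr}\le m^{-10}R_{m'}+R_{m'}^{\rm irr}.\tag{10}
$$

Condition on $\mathcal F_{m'}$. Let $f$ be the conditional density of $\nu$ relative to $\mu^{V_{m'}}$. For a set $S$ of $m$ remaining rows, let $f_S$ be the conditional expectation of $f$ given the edges outside $S$.

The event $E_S$ that $S\cup\sigma(S)$ is irregular is determined by those edges. Hence, with expectations under $\mu^{V_{m'}}$,

$$
\mathbb E[1_{E_S}f\log(f/f_S)]=\mathbb E[1_{E_S}(\phi(f)-\phi(f_S))]\le\mathbb E[1_{E_S}\phi(f)].
$$

Now average over $S$. If $V_{m'}$ is regular, its discrepancy is at most $(2m)^{-1/4}$. Since $2^{-1/4}+1/7<1$, Lemma 3.2 gives $\Pr_S(E_S)\le m^{-10}$ for every $\sigma$. If $V_{m'}$ is irregular, bound this probability by $1$. This proves (10).

Iterating (10), with $R_{m'}\le2m\rho$, gives

$$
R_m^{\rm irr}\le3\rho\,m^{-9}\qquad(m\ge B/2).\tag{11}
$$

**Step 3: the Hellinger increments.** Apply Lemma 3.5 when $V_m$ is regular, and use $h^2\le\mathrm{KL}$ otherwise. This gives

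$$
H_m\le(1+m^{-17/16})H_{m-1}+R_m^{\rm irr}\qquad(m\ge B/2).\tag{12}
$$

The product of the factors $1+m^{-17/16}$ over all $m$ is finite. Hence $H_m\le C(H_k+\rho B^{-8})$ whenever $B/2\le k\le m$. Average over $B/2\le k\le B$ and use (9):

$$
H_m\le C(\mathcal D/B+\rho B^{-8})\qquad(m\ge B).\tag{13}
$$

**Step 4: large likelihood ratios.** Fix $m\ge B$. Let $q=Q_m/P_m$, with $q=0$ off the support of $P_m$. Define

$$
\Lambda_m=\mathbb E\Big[1\{V_m\text{ regular}\}\sum_{x:\,q(x)>10^6}Q_m(x)\log q(x)\Big].
$$

We will prove

$$
\mathcal D\ge B\Lambda_m/15.\tag{14}
$$

The idea is that a very predictable edge, once broken, reveals two rows that shared a batch.

*Variational bound.* Take the batch to be the first $B$ of the last $m$ rows in the random order, and call them $i_1,\dots,i_B$. Let $\sigma'$ be the updated assignment. Let $\mathbb Q$ be the joint law of $\sigma$, the order and $\sigma'$. Let $\mathbb P$ be the corresponding law when $\sigma\sim\mu$ and the update is exact. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le R_n+\zeta^2$.

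Let $\mathcal G$ record $\sigma'$ and the first $n-m$ rows. It determines $\mathcal F_m$, because those rows are not updated. For any function $Z$, the chain rule and the Donsker–Varadhan inequality give

$$
\mathcal D\ge\mathbb E_{\mathbb Q}Z-\mathbb E_{\mathbb Q}\log\mathbb E_{\mathbb P}[e^Z\mid\mathcal G].\tag{15}
$$

Put $k=\lfloor B/2\rfloor$ and $J=\{i_{k+1},\dots,i_B\}$. Let $W_l$ consist of $i_l,\dots,i_B$ and their partners under $\sigma$. Set $\psi=\frac12 1\{q>10^6\}\log q$ if $V_m$ is regular, and $\psi=0$ otherwise. We use

$$
Z=\sum_{l\le k}\psi(i_l,\sigma(i_l))\;1\{W_l\text{ weakly regular}\}\;1\{\sigma(i_l)\in\sigma'(J)\}.
$$

Since $Z=0$ when $V_m$ is irregular, we may take $V_m$ regular in the next two estimates.

*The mean under $\mathbb Q$.* Condition on $\sigma$, $\mathcal F_m$ and $i_l$. By Lemma 3.2, $W_1$ and $W_l$ are both weakly regular except with probability $2(B/2)^{-10}$. If $W_1$ is weakly regular, Lemma 3.3 shows that $i_l$ keeps its partner with probability at most $2eM/B$.

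If $i_l$ loses its partner, another batch row receives it. The update depends on the batch only as a set. So the receiving row lies in $J$ with probability $(B-k)/(B-1)\ge1/2$.

Thus both indicators equal $1$ with probability at least $0.4$. Given $\mathcal F_m$, each edge $(i_l,\sigma(i_l))$ has law $Q_m$. Therefore

$$
\mathbb E_{\mathbb Q}Z\ge0.2\,k\Lambda_m\ge B\Lambda_m/12.\tag{16}
$$

*The exponential moment under $\mathbb P$.* By reversibility, given $\mathcal G$ the remaining order is uniform, and the old batch assignment is a Gibbs draw on the batch rows and their $\sigma'$-partners.

Reveal $\sigma(i_1),\dots,\sigma(i_k)$ in turn. The system $W_l$ is known before the $l$th draw. If it is weakly regular, that draw equals $a$ with probability at most $4s_{i_la}/B$, by Lemma 3.3. Put

$$
y(i,j)=s_{i\sigma'(j)}\big(e^{\psi(i,\sigma'(j))}-1\big).
$$

Then

$$
\mathbb E_{\mathbb P}[e^Z\mid\mathcal G,\text{order}]\le\prod_{l\le k}\Big(1+\frac4B\sum_{j\in J}y(i_l,j)\Big).\tag{17}
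$$

We have $s\le2m^2P_m$ and $e^\psi-1\le10^{-3}q\,1\{q>10^6\}$. Each column of $Q_m$ sums to $1/m$. Hence $\bar y(j)=m^{-1}\sum_{i\in V_m}y(i,j)$ satisfies

$$
\bar y(j)\le0.002,\qquad\frac1m\sum_{j\in V_m}\bar y(j)\le0.002\,Q_m(q>10^6).
$$

Maclaurin's inequality says that the expected product of $k$ nonnegative numbers, sampled without replacement, is at most the $k$th power of the population mean. Given $J$, the rows $i_1,\dots,i_k$ are sampled from at least $m/3$ rows. So the expectation of (17) given $J$ is at most

$$
\Big(1+\frac{12}B\sum_{j\in J}\bar y(j)\Big)^k\le\prod_{j\in J}e^{6\bar y(j)}\le\prod_{j\in J}\big(1+12\bar y(j)\big).
$$

Apply Maclaurin's inequality again, to $J$, and use $|J|\le2B/3$:

$$
\log\mathbb E_{\mathbb P}[e^Z\mid\mathcal G]\le0.016\,B\,Q_m(q>10^6).
$$

The last term of (15) is therefore at most $0.016B\Lambda_m$. With (16), this proves (14).

**Step 5: conclusion.** The function $t\mapsto\phi(t^2)$ and its derivative vanish at $1$, and its second derivative is $4+4\log t$. Hence $\phi(q)\le16(\sqrt q-1)^2$ for $q\le10^6$. For larger $q$, we have $\phi(q)\le q\log q$. By (11), (13) and (14), for $m\ge B$,

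$$
\Delta_m\le16H_m+\Lambda_m+R_m^{\rm irr}\le C(\mathcal D/B+\rho B^{-8}).
$$

Summing, and using (9) for the first $B$ increments, gives $\rho\le C(\mathcal D/B+\rho B^{-8})$. For large $B$, the last term is absorbed into the left side. Thus $\mathrm{KL}(\nu\|\mu)\le n\rho\le Cn\mathcal D/B$, as required. ∎

**A consequence for later use.** For $m\ge n/2$, (10) gives $R_m^{\rm irr}\le m^{-10}R_n$. Iterate (12) from $n$ down to $k$, and average over $n/2\le k\le n$. This yields $H_n\le CR_n/n$. Since $Q_n$ and $P_n$ are the expected plans of $\nu$ and $\mu$, these plans satisfy

$$
\|Q_n-P_n\|_1\le C\sqrt{\mathrm{KL}(\nu\|\mu)/n}.\tag{18}
$$

## F Proof of Corollary 3.7

**Upper bound.** We have $\mu(\sigma_0)\ge e^{-\beta n}/n!$, so the initial relative entropy is at most $n(\beta+\log n)$. Theorem 3.6 and Pinsker's inequality give the total variation bound.

**The plan.** Let $P$ be the expected plan of $\mu$. Since $\|\Pi_t-P\|_1\le2\|\nu_t-\mu\|_{\rm TV}$, it remains to show

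$$
\|P-\Pi^\star\|_1=O_*(1/n).\tag{19}
$$

Lemmas 3.3 and 3.4 use only the unit means of $s$ and the bounds $M,\gamma$. These are preserved on replacing $s$ by $(1-\lambda)s+\lambda$. By continuity as $\lambda\downarrow0$, we may assume $s>0$.

For $i\ne j$ and $a\ne b$, the ratio $\mu(\sigma(i)=a,\sigma(j)=b)/(s_{ia}s_{jb})$ is symmetric in $a,b$. By Lemma 3.4, $w=\log(P/\Pi^\star)$ therefore satisfies

$$
w_{ia}+w_{jb}-w_{ib}-w_{ja}=O_*(1/n).
$$

This also holds trivially when $i=j$ or $a=b$. Fixing $(j,b)$ shows that $w$ is a row function plus a column function plus $O_*(1/n)$. The margins of $P-\Pi^\star$ vanish. By Pinsker's inequality in both directions,

$$
\|P-\Pi^\star\|_1^2\le\langle P-\Pi^\star,w\rangle\le O_*(1/n)\,\|P-\Pi^\star\|_1.
$$

This proves (19).

**Lower bound.** The number of rows never selected has mean $n(1-B/n)^t\ge\sqrt n$. Its variance is at most its mean, because the indicators are negatively correlated. So $\sigma_t$ agrees with $\sigma_0$ on at least $\sqrt n/2$ rows with probability at least $1-4/\sqrt n$.

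Under $\mu$, the expected number of agreements is at most $2M$, by Lemma 3.3. The same event thus has probability at most $4M/\sqrt n$. Since $n$ is large, the claim follows. ∎

## G Proof of Theorem 3.9

We have $0\le F\le1$, and Danskin's theorem gives $\nabla F(\theta)=\sum_{i,a}\Pi^\star_\theta(i,a)\nabla c_\theta(i,a)$. The scaling form of the optimal plans and Pinsker's inequality give

$$
\|\Pi^\star_\theta-\Pi^\star_{\theta'}\|_1^2\le\beta\langle c_{\theta'}-c_\theta,\Pi^\star_\theta-\Pi^\star_{\theta'}\rangle.
$$

Hence $\|\Pi^\star_\theta-\Pi^\star_{\theta'}\|_1\le\beta G\|\theta-\theta'\|$. Define $g(\theta,\sigma)=n^{-1}\sum_i\nabla c_\theta(i,\sigma(i))$. Both $\nabla F$ and $g$ are bounded by $G$ and are $\ell$-Lipschitz in $\theta$.

**Tracking.** Condition on the history up to time $t$. Over the next $\tau$ steps, the parameter moves by at most $\eta\tau G$, and each cost moves by at most $\eta\tau G^2$. Relative to the costs at $\theta_t$, each of these steps is a $\zeta$-update with

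$$
\zeta=2B\ell\eta\tau\le1.
$$

Indeed, the density bound holds for each possible current parameter, and it survives averaging over that parameter.

By Theorem 3.6 and the choice of $\tau$, the conditional law of $\sigma_{t+\tau}$ has relative entropy at most $1/n+n\zeta^2/(c_0B)$ to the Gibbs law at $\theta_t$. By (18) and (19),

$$
\|\mathbb E_t\,g(\theta_t,\sigma_{t+\tau})-\nabla F(\theta_t)\|^2\le\mathcal E:=CG^2\zeta^2/B+O_*(G^2/n^2).
$$

**Descent.** Replacing $\theta_{t+\tau}$ by $\theta_t$ changes the inner product below by at most $2\ell G^2\eta\tau$. Thus

$$
\mathbb E\langle\nabla F(\theta_{t+\tau}),g(\theta_{t+\tau},\sigma_{t+\tau})\rangle\ge\tfrac12\mathbb E\|\nabla F(\theta_t)\|^2-\tfrac12\mathcal E-2\ell G^2\eta\tau.
$$

The batch gradient has conditional mean $g$ and norm at most $G$. By smoothness, the left side is at most

$$
\eta^{-1}\mathbb E[F(\theta_{t+\tau})-F(\theta_{t+\tau+1})]+\ell\eta G^2/2.
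$$

Average over $0\le t<T$, and use $0\le F\le1$ and $\zeta^2/B\le2\ell\eta\tau$. ∎

## H Proofs of Propositions 4.1 and 4.2

Write $A=s/n$.

**Proposition 4.1.** We have $A_{ia}=e^{-\beta c_{ia}}v_a/\sum_be^{-\beta c_{ib}}v_b$. So $A_{ja}\le e^2A_{ia}$ whenever $\mathrm{dist}(i,j)\le1/\beta$. Summing a column over one cell gives $A_{ia}\le e^2/(\omega n)$.

Let $g$ be a mean-zero function on the columns and put $f=Ag$. Let $r_i^2$ be the variance of $g$ under row $i$ of $A$. With normalized Euclidean norms,

$$
E:=\frac1n\sum_ir_i^2=\|g\|^2-\|f\|^2.
$$

For $\mathrm{dist}(i,j)\le1/\beta$, Jensen's inequality gives $(f_j-f_i)^2\le\sum_aA_{ja}(g_a-f_i)^2\le e^2r_i^2$.

In each cell, choose a representative minimizing $r_i$. There are at most $1/\omega$ representatives, and their values $r_i^2$ sum to at most $E/\omega$. Their values $r_i$ therefore sum to at most $\sqrt E/\omega$.

Join any two sources through the representatives of a simple path of cells. This shows that the oscillation of $f$ is at most $2e\sqrt E/\omega$. Since $f$ has mean zero, $\|f\|^2\le e^2E/\omega^2$. Hence

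$$
\|f\|\le(1+\omega^2/e^2)^{-1/2}\|g\|\le(1-\omega^2/20)\|g\|.\qquad∎
$$

**Proposition 4.2.** The adjacency matrix has no $k\times(n-k)$ zero submatrix for $0<k<n$. It is therefore fully indecomposable, and has a doubly stochastic scaling with $A_{ia}=u_iv_a$ on edges (Sinkhorn and Knopp, 1967).

Let $N(\cdot)$ denote neighbourhoods. For every pair $(i,a)$, the scaling equations give

$$
\frac1{u_iv_a}=\sum_{j\in N(a),\,b\in N(i)}u_jv_b\ge\sum_{j\in N(a),\,b\in N(i)}A_{jb}\ge|N(a)|+|N(i)|-n\ge2\xi n.
$$

This gives $M=1/(2\xi)$. Substituting $u_jv_b\le1/(2\xi n)$ into the first equality gives $u_iv_a\ge2\xi/n$.

Any two rows share at least $2\xi n$ neighbours, so every entry of $AA^\top$ is at least $8\xi^3/n$. Its second eigenvalue is therefore at most $1-8\xi^3$, and the second singular value of $A$ is at most $1-4\xi^3$. ∎
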